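\documentclass[leqno]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate}
\usepackage[hidelinks]{hyperref}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\fr}{\penalty-20\null\hfill$\blacklozenge$}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumptions}[theorem]{Assumptions}
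\allowdisplaybreaks

\begin{document}
\title{A sharp criterion for the Benamou--Brenier formula for the Schrödinger problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine for which reference diffusions the Schrödinger problem has a Benamou--Brenier formulation. The marginals are arbitrary probability measures. The reference is any smooth elliptic diffusion on a connected manifold, or a hypoelliptic one with positive kernel, with no assumption of growth, curvature, completeness, reversibility or non-explosion. We prove a dichotomy. If mass cannot escape to infinity, or cannot enter from infinity, the formula holds for all marginals, the minimizer is unique, and the excess action of every competitor is given by an exact identity. If mass can do both, the formula fails for \emph{every} pair of marginals of finite cost, and we find the formula that replaces it. For instance, for a Brownian motion on the line with polynomial drift, the formula fails exactly when the drift has even degree at least two.
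\end{abstract}

\section{Introduction}

In the early 1930s Schrödinger \cite{Sch32} asked how a large cloud of independent diffusing particles has most probably moved, if it is seen with distribution $\mu_0$ at one time and with an unexpected distribution $\mu_1$ at a later one. Suppose that the particles live on a manifold $M$ with volume $\mm$ and have generator $\varepsilon L$, and let $\rr_t$ be the heat kernel of $L$. Large deviation theory (see \cite{Fol88,Leo14}) turns the question into the \emph{Schrödinger problem}
\[
\boxed{\Sc_\varepsilon(\mu_0,\mu_1)=\inf\bigl\{H(\gamma\mid \mathsf R_\varepsilon):\gamma\in\Gamma(\mu_0,\mu_1)\bigr\},\qquad \mathsf R_\varepsilon=\rr_\varepsilon\,\mu_0\otimes\mm,}
\]
where $H$ is the relative entropy and $\Gamma(\mu_0,\mu_1)$ is the set of couplings. The classical case is $M=\R^n$, $L=\frac12\Delta$. There one often takes $\rr_\varepsilon\,\mathcal L^n\otimes\mathcal L^n$ as reference, which adds the constant $H(\mu_0\mid\mathcal L^n)$ to the cost. Our normalization makes sense for every $\mu_0$.

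For small $\varepsilon$ this problem approximates quadratic optimal transport \cite{Mik04}, whose cost is, by the formula of Benamou and Brenier \cite{BB00}, the least kinetic energy of a solution of the continuity equation. The corresponding dynamic problem for diffusing particles is
\[
\boxed{\Bc_\varepsilon(\mu_0,\mu_1)=\inf\left\{\int_0^1\!\!\int\frac{\abs{v_t}^2}{2}\de\eta_t\de t:\ \partial_t\eta_t-\varepsilon L^*\eta_t+\operatorname{div}(v_t\eta_t)=0\right\},}
\]
where $\eta$ runs over curves of probability measures from $\mu_0$ to $\mu_1$ and the equation is meant in distributions. The \emph{Benamou--Brenier formula for the Schrödinger problem} is the identity $\Bc_\varepsilon=\varepsilon\Sc_\varepsilon$; see \cite{Leo14,CGP16,GLR17}.

Two lines of work lead to it. The analytic one restricts the marginals. Gigli and Tamanini \cite{GT20} treat $\mathrm{RCD}^*(K,N)$ spaces and bounded densities with bounded support, and \cite{KP26} treats metric graphs. Garatti, Nenna, Rota Nodari and Tamanini \cite{GNRT26}, whose paper is our starting point, prove the formula and the uniqueness of the minimizer for $L=\frac12\Delta$ on $\R^n$ and marginals $e^{-V_i}\mathcal L^n$ with $C^{-1}\le D^2V_i\le C$.

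The probabilistic line restricts the reference. It rests on the construction of a process with given marginals and a drift of finite energy, due to Carlen \cite{Car84} for Brownian motion and to Cattiaux and Léonard \cite{CL94,CL95} for wide classes of non-exploding diffusions. Using Trevisan's superposition principle \cite{Tre16}, Mikami \cite[Proposition 1]{Mik21} identified the Fokker--Planck problem with a stochastic control problem for arbitrary marginals, and proved uniqueness of the optimal drift. This covers uniformly elliptic references on $\R^n$ with bounded regular coefficients. So the mere removal of the hypotheses on the marginals in \cite{GNRT26} follows from known results.

These works leave open what has to be assumed on the reference. The difficulty is that a distributional solution is tested only against compactly supported functions, so the equation says nothing about what happens at infinity. Indeed, without global bounds on the coefficients the superposition principle is false \cite{BRS21}, and probability solutions need not be unique \cite{BKS21}. One might therefore expect the formula to require non-explosion. It does not, and the aim of this paper is to give the exact condition.

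We say that $L$ has an \emph{exit} if its diffusion can explode. We say that $L$ has an \emph{entrance} if $L^*u=\lambda u$ for some $\lambda>0$ and some finite measure $u\ge0$, $u\neq0$.

\begin{theorem}[Simplified version of Theorem \ref{main}]
Let $L=\frac12\Delta+b\cdot\nabla$ on a connected Riemannian manifold, not necessarily complete, where $b$ is any smooth vector field. Let $\varepsilon>0$.
\begin{enumerate}[$(a)$]
\item If $L$ has no exit or has no entrance, then $\Bc_\varepsilon(\mu_0,\mu_1)=\varepsilon\Sc_\varepsilon(\mu_0,\mu_1)$ for all $\mu_0,\mu_1\in\mathcal P(M)$. When this value is finite, the entropic interpolation is the only minimizer of the dynamic problem.
\item If $L$ has both an exit and an entrance, then $\Bc_\varepsilon(\mu_0,\mu_1)<\varepsilon\Sc_\varepsilon(\mu_0,\mu_1)$ for all $\mu_0,\mu_1\in\mathcal P(M)$ with $\Sc_\varepsilon(\mu_0,\mu_1)<+\infty$.
\end{enumerate}
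\end{theorem}

The full statement allows hypoelliptic operators. In case $(a)$ it computes the excess action of every competitor. In case $(b)$ it identifies $\Bc_\varepsilon/\varepsilon$ with the infimum of the static costs over all the ways of returning exploded particles to $M$ without loss of mass. The non-explosive half of $(a)$ is close to \cite{CL94,CL95,Mik21}. To our knowledge the explosive half of $(a)$, the whole of $(b)$, and hence the characterization, are new.

Our strategy is to lift solutions of the Fokker--Planck equation to paths in the one-point compactification of $M$, where no global bound is needed. Removing the drift by Girsanov's theorem then produces a process which agrees with the reference until it explodes, but may come back afterwards. Everything depends on whether it can. The alternative between exit and entrance is modelled on Reuter's uniqueness criterion for the forward equation of a Markov chain \cite{Reu57} and on Feller's classification of boundaries \cite{Fel52}. Its role in the $L^1$-uniqueness of Fokker--Planck equations is studied in \cite{WZ06,QW13}. Our problem differs from the unbalanced one of \cite{CGP22}, in which particles are killed and do not return.

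\paragraph*{Outline of the contents} Section \ref{sec:setting} fixes the setting and recalls the known results that we use. Section \ref{sec:main} motivates the condition on the reference, and states the main result with a sketch of the proof and a Corollary on concrete operators. Section \ref{sec:proofs} contains the technical results, followed by the proof of Theorem \ref{main}.

\section{Preliminaries and setting}\label{sec:setting}

Throughout, $M$ is a connected smooth manifold without boundary, $\mm$ is a smooth positive measure on it, and $\Mh=M\cup\{\infty\}$ is its one-point compactification. Functions and fields on $M$ are extended by $0$ at $\infty$. We often write $\sigma(\chi)$ for $\int\chi\de\sigma$.

\paragraph{The reference diffusion} Let $A_0,\dots,A_d$ be smooth vector fields on $M$ and let
\[
L=\frac12\sum_{i=1}^dA_i^2+A_0 .
\]
For covectors $\theta,\theta'$ we put $\theta\cdot\theta'=\sum_{i=1}^d\theta(A_i)\theta'(A_i)$ and $\abs\theta^2=\theta\cdot\theta$, and we write $\nabla\chi$ for the differential of $\chi$. Velocities are covector fields, and $v,v'$ are identified when $\abs{v-v'}=0$. Every operator $\frac12\Delta+b\cdot\nabla$ on a Riemannian manifold has this form. In that case the notation has its usual meaning, once vectors and covectors are identified by the metric.

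For $x\in M$, the Stratonovich equation with generator $L$ has a unique maximal solution starting at $x$. If its lifetime $\zeta$ is finite, the solution tends to $\infty$ at time $\zeta$ \cite[Sections 1.2--1.3]{Hsu02}. We keep it at $\infty$ afterwards and call it the \emph{minimal diffusion}. Its semigroup on $M$ is $\h_tG(x)=\E_x[G(X_t);\,t<\zeta]$, and $\h_t^*$ is the dual action on measures.

\begin{assumptions}\label{ass}
The fields $A_0+\partial_t,A_1,\dots,A_d$ and their iterated brackets span the tangent space of $\R\times M$ at every point. By \cite{Hor67,IK74}, the operators $\partial_t-L$ and $\partial_t-L^*$ are then hypoelliptic, and $\h_t$ has a kernel $\rr_t(x,y)$ with respect to $\mm$ which is smooth on $\left]0,+\infty\right[\times M\times M$ and solves both Kolmogorov equations. We also assume that $\rr_t(x,y)>0$ for all $t>0$ and $x,y\in M$.
\end{assumptions}

These assumptions hold for every elliptic $L$. By Bony's maximum principle \cite{Bon69} they hold whenever $A_1,\dots,A_d$ are bracket generating. They also hold for the kinetic operator $\frac12\Delta_p+p\cdot\nabla_q$, whose kernel is Gaussian.

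\begin{remark}\label{reg}
Let $G\ge0$ be Borel, and suppose that $(t,x)\mapsto\h_tG(x)$ is locally integrable on an open set $O\subset\left]0,+\infty\right[\times M$. Then it is a smooth solution of $\partial_t=L$ in $O$, and $\h_tG_j\to\h_tG$ in $C^\infty_{loc}(O)$ whenever $0\le G_j\uparrow G$. Indeed, smoothness is clear for bounded data with compact support. Moreover, by the open mapping theorem, the topologies of $L^1_{loc}$ and $C^\infty_{loc}$ agree on the solutions of a hypoelliptic equation. The same argument applies to the density of $\h_t^*\nu$ for a $\sigma$-finite measure $\nu\ge0$. \fr
\end{remark}

\paragraph{The Schrödinger problem} For a probability measure $\gamma$ and a measure $R$ of mass at most $1$, the entropy $H(\gamma\mid R)\in[0,+\infty]$ is $\int\log\frac{\mathrm d\gamma}{\mathrm dR}\de\gamma$ if $\gamma\ll R$, and $+\infty$ otherwise. Given $\mu_0,\mu_1\in\mathcal P(M)$, we define $\mathsf R_\varepsilon$ and $\Sc_\varepsilon$ as in the Introduction.

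Suppose that $\Sc_\varepsilon(\mu_0,\mu_1)<+\infty$. Then $\mu_1=\varrho_1\mm$, and the restriction of $\mathsf R_\varepsilon$ to $M\times\{\varrho_1>0\}$ is equivalent to $\mu_0\otimes\mu_1$. When the reference is equivalent to the product of the marginals and some coupling has finite entropy, there is a unique optimal coupling, and its density is a product of two positive finite measurable functions (\cite[Theorem 2.1]{Nut22}; see also \cite{RT93}). Hence the optimal coupling is
\[
\gamma^\varepsilon=(f^\varepsilon\otimes g^\varepsilon)\mathsf R_\varepsilon,\qquad\text{and}\qquad f^\varepsilon\,\h_\varepsilon g^\varepsilon=1\quad\mu_0\text{-a.e.},
\]
with Borel functions $f^\varepsilon,g^\varepsilon:M\to\left[0,+\infty\right[$. No integrability of these factors or of their logarithms is available. For $0<t<1$ we let $f_t^\varepsilon(y)=\int\rr_{\varepsilon t}(x,y)f^\varepsilon(x)\de\mu_0(x)$ and
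\begin{equation}\label{eq:interp}
g^\varepsilon_t=\h_{\varepsilon(1-t)}g^\varepsilon,\qquad \psi^\varepsilon_t=\varepsilon\log g^\varepsilon_t,\qquad \mu^\varepsilon_t=f^\varepsilon_tg^\varepsilon_t\,\mm .
\end{equation}
Together with $\mu_0^\varepsilon=\mu_0$ and $\mu_1^\varepsilon=\mu_1$, this defines the \emph{entropic interpolation}.

\paragraph{Fokker--Planck pairs} We use the distributional solutions of \cite{GNRT26}. Only those of finite action matter.

\begin{definition}
A \emph{Fokker--Planck pair} consists of a weakly continuous curve $\eta:[0,1]\to\mathcal P(M)$ and a Borel velocity $v$ on $[0,1]\times M$ such that
\[
\Act(\eta,v):=\int_0^1\!\!\int\frac{\abs{v_t}^2}2\de\eta_t\de t<+\infty
\]
and, for all $\chi\in C_c^\infty(M)$ and all $t$,
\begin{equation}\label{eq:FP}
\eta_t(\chi)-\eta_0(\chi)=\int_0^t\!\!\int\left(\varepsilon L\chi+v_s\cdot\nabla\chi\right)\de\eta_s\de s .
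\end{equation}
We denote by $\Bc_\varepsilon(\mu_0,\mu_1)$ the infimum of $\Act$ over the pairs with $\eta_0=\mu_0$ and $\eta_1=\mu_1$, where $\inf\emptyset=+\infty$.
\end{definition}

As usual, it is equivalent to use test functions in $C_c^\infty([0,1]\times M)$.

\paragraph{Continuations} Let $\Omega=C([0,1];\Mh)$, let $X$ be the canonical process, and let $\zeta$ be its first visit to $\infty$. For $P\in\mathcal P(\Omega)$, we denote by $P_t$ the law of $X_t$ and by $P_{01}$ the law of $(X_0,X_1)$.

\begin{definition}
A law $Q\in\mathcal P(\Omega)$ \emph{has velocity} $v$ if $\E_Q\int_0^1\abs{v_t}^2(X_t)\de t<+\infty$ and
\[
\chi(X_t)-\int_0^t(\varepsilon L\chi+v_s\cdot\nabla\chi)(X_s)\de s
\]
is a $Q$-martingale for every $\chi\in C_c^\infty(M)$. A \emph{continuation} is a law with velocity $0$. A law $P$ is \emph{honest} if $P_t(M)=1$ for every $t\in[0,1]$.
\end{definition}

The paths of an honest law may still visit $\infty$ at random times. Let $\mathbf R^x$ be the law of the minimal diffusion of $\varepsilon L$ started at $x$, and let $\mathbf R^\mu=\int\mathbf R^x\de\mu(x)$. These are continuations. We use two standard facts about martingale problems.
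\begin{itemize}
\item \emph{Local uniqueness} \cite[Section 1.3]{Hsu02}. Under any continuation, given $X_0=x\in M$, the path stopped at $\zeta$ has law $\mathbf R^x$.
\item \emph{Concatenation} \cite[Section 6.1]{SV79}. Suppose that the martingale property with $v=0$ holds up to a stopping time $\tau$. Restart the path at time $\tau$ with a continuation issued from $X_\tau$, depending measurably on that point. The resulting law is a continuation.
\end{itemize}

\section{The choice of the reference and the main result}\label{sec:main}

A simple example shows that some condition on the reference is needed.

\begin{example}\label{ex:half}
Let $M=\left]0,+\infty\right[$, $L=\frac12\partial_x^2$ and $\varepsilon=1$. If $p_t$ is the centered Gaussian density of variance $t$, then $\rr_t(x,y)=p_t(x-y)-p_t(x+y)$. Fix $x>0$ and consider the marginals of reflected Brownian motion,
\[
\eta_0=\delta_x,\qquad\eta_t=\bigl(p_t(x-y)+p_t(x+y)\bigr)\de y .
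\]
Test functions do not see the reflection, so $(\eta,0)$ is a Fokker--Planck pair and $\Bc_1(\eta_0,\eta_1)=0$. On the other hand, Jensen's inequality gives $\Sc_1(\eta_0,\eta_1)\ge-\log\h_11(x)>0$. \fr
\end{example}

Two things happen in this example: particles leave $M$, and they are sent back. The next one separates the two effects. Its claims are proved in Corollary \ref{cor}.

\begin{example}
Let $M=\R$ and $L=\frac12\partial_x^2+b\,\partial_x$. If $b(x)=x^3$, particles reach infinity in finite time but cannot return. If $b(x)=-x^3$, they can come down from infinity but never get there. In both cases the Benamou--Brenier formula holds. If $b(x)=x^2$, particles can leave through $+\infty$ and come back through $-\infty$, and the formula fails. \fr
\end{example}

\begin{definition}
The operator $L$ has an \emph{exit} if $\h_t1(x)<1$ for some $t>0$ and $x\in M$. It has an \emph{entrance} if there are $\lambda>0$ and a finite measure $u\ge0$ on $M$, $u\ne0$, such that $u(L\chi)=\lambda u(\chi)$ for all $\chi\in C^\infty_c(M)$.
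\end{definition}

In the second case $e^{\lambda t}u$ solves $\partial_t\sigma=L^*\sigma$ and its mass grows, so mass is coming in from infinity. Neither property changes when $L$ is replaced by $\varepsilon L$. We can now state the main result, whose proof is given in Section \ref{sec:proofmain}.

\begin{theorem}\emph{\textbf{(Dichotomy for the Benamou--Brenier formula)}}\label{main}
Let Assumptions \ref{ass} hold, let $\varepsilon>0$, and let $\mu_0,\mu_1\in\mathcal P(M)$ be arbitrary.
\begin{enumerate}[$(a)$]
\item Suppose that $L$ has no exit or has no entrance. Then, in $[0,+\infty]$,
\begin{equation}\label{eq:BB}
\Bc_\varepsilon(\mu_0,\mu_1)=\varepsilon\,\Sc_\varepsilon(\mu_0,\mu_1).
\end{equation}
If this value is finite, then $(\mu^\varepsilon_t,\nabla\psi^\varepsilon_t)$ is the unique minimizer, the velocity being unique $\mu_t^\varepsilon\de t$-a.e. Moreover, every Fokker--Planck pair $(\eta,v)$ from $\mu_0$ to $\mu_1$ satisfies
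\begin{equation}\label{eq:deficit}
\Act(\eta,v)-\varepsilon\Sc_\varepsilon(\mu_0,\mu_1)=\int_0^1\!\!\int\frac{\abs{v_t-\nabla\psi_t^\varepsilon}^2}2\de\eta_t\de t\ \ge\ \varepsilon\sup_{t\in[0,1]}H(\eta_t\mid\mu^\varepsilon_t).
\end{equation}
\item Suppose that $L$ has both an exit and an entrance. Then, in $[0,+\infty]$,
\begin{equation}\label{eq:envelope}
\Bc_\varepsilon(\mu_0,\mu_1)=\varepsilon\,\inf_P\ \inf_{\gamma\in\Gamma(\mu_0,\mu_1)}H(\gamma\mid P_{01}),
\end{equation}
where $P$ runs over the honest continuations with $P_0=\mu_0$. If $\Sc_\varepsilon(\mu_0,\mu_1)<+\infty$, then
\[
\Bc_\varepsilon(\mu_0,\mu_1)<\varepsilon\,\Sc_\varepsilon(\mu_0,\mu_1).
\]
\end{enumerate}
In particular, if \eqref{eq:BB} holds with a finite value for one $\varepsilon$ and one pair of marginals, then it holds for every $\varepsilon$ and every pair.
\end{theorem}

\begin{proof}[Sketch of the proof]
A Fokker--Planck pair lifts to a law on $\Omega$. Its action is, up to an arbitrarily small error, at least the entropy of this law with respect to some continuation. Conversely, an honest law of finite entropy with respect to any continuation gives a pair whose action is at most that entropy. In case $(a)$ the minimal diffusion is the only continuation. In case $(b)$ we build an honest continuation whose kernel is everywhere strictly larger than $\rr_\varepsilon$.
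\end{proof}

\begin{remark}
Brownian motion on $\R^n$ has no exit. If $\mu_0$ has finite entropy, then
\[
H(\gamma\mid\rr_\varepsilon\mathcal L^n\otimes\mathcal L^n)=H(\mu_0\mid\mathcal L^n)+H(\gamma\mid\mathsf R_\varepsilon)\qquad\text{for all }\gamma\in\Gamma(\mu_0,\mu_1).
\]
So $(a)$ contains the main theorem of \cite{GNRT26}. That paper admits only absolutely continuous curves, which makes no difference in either case. In $(a)$ the minimizer has a density for $0<t<1$. In $(b)$ our competitors satisfy $\eta_t\ll P_t$ for an honest continuation $P$, and $P_t$ has a density for $0<t<1$ by hypoellipticity. We do not claim that the infimum defining $\Bc_\varepsilon$ is attained in case $(b)$. \fr
\end{remark}

The criterion is easy to apply. Below, ``holds'' means that we are in case $(a)$ and ``fails'' that we are in case $(b)$.

\begin{corollary}\label{cor}\hfill
\begin{enumerate}[$(i)$]
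\item For $L=\frac12\Delta+b\cdot\nabla$ on $\R^n$ with $b$ smooth, the formula holds if $b(x)\cdot x\le C(1+\abs x^2)$ for all $x$. It also holds if $b(x)\cdot x\ge-C(1+\abs x^2)$ for all $x$.
\item For $L=\frac12\Delta$, it holds on every Cartan--Hadamard manifold, with no lower bound on the curvature.
\item For $L=\frac12\partial_x^2+b\,\partial_x$ on $\R$ with $b$ a polynomial, it fails if and only if $b$ has even degree at least $2$.
\item For $L=\frac12\Delta$, it fails on the complete surface $\R\times\mathbb S^1$ with metric $\mathrm dx^2+e^{4x^3/3}\mathrm d\vartheta^2$.
\item For $L=\frac12\Delta$ on a domain $M\subset\R^n$, it holds if and only if $\R^n\setminus M$ is polar.
\end{enumerate}
\end{corollary}

\begin{proof}
$(i)$ Under the first bound, $1+\abs x^2$ is a Lyapunov function and there is no exit. Assume the second. Let $\chi_R(x)=\alpha(\abs x/R)$, where $\alpha$ is smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $\left[2,+\infty\right[$. For $R\ge1$ we have $L\chi_R\le C'\mathbf 1_{\{\abs x\ge R\}}$. If $u\ge0$ is finite and $L^*u=\lambda u$, then $\lambda u(\chi_R)\le C'u(\{\abs x\ge R\})\to0$. Hence $u=0$ and there is no entrance.

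$(ii)$ The same argument applies with $\abs x$ replaced by the distance from a point, whose Laplacian is nonnegative.

$(iii)$ Constants and polynomials of odd degree are covered by $(i)$. Let the degree be even and at least $2$. After a reflection, the leading coefficient is positive. Let $V'=2b$. By de l'Hôpital's rule,
\[
e^{-V(x)}\int_0^xe^{V}\sim\frac1{2b(x)}\quad(x\to+\infty),\qquad e^{V(x)}\int_x^0e^{-V}\sim\frac1{2b(x)}\quad(x\to-\infty),
\]
and $1/b$ is integrable at infinity. The first relation gives an exit, by Feller's test \cite[Theorem 5.5.29]{KS91}.

Let $\varphi$ be a positive decreasing solution of $L\varphi=\varphi$ (see \cite{Fel52}). Since $L$ is symmetric for $e^V\mathrm dx$, the measure $u=\varphi e^V\mathrm dx$ solves $L^*u=u$. The function $J=-\varphi'e^V\ge0$ satisfies $J'=-2\varphi e^V$, so $u$ is finite if $J$ is bounded at $-\infty$. As $J$ is decreasing, for $x<0$ we have
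\[
-J'(x)\le2\varphi(0)e^{V(x)}+2J(x)\,e^{V(x)}\int_x^0e^{-V}.
\]
Grönwall's Lemma shows that $J$ is bounded, so there is an entrance.

$(iv)$ The volume is $e^{2x^3/3}\mathrm dx\,\mathrm d\vartheta$, and $\frac12\Delta$ acts on functions of $x$ as $\frac12\partial_x^2+x^2\partial_x$. By $(iii)$ there is an exit, and $\varphi(x)$ times the volume gives an entrance.

$(v)$ There is an exit exactly when $\R^n\setminus M$ is not polar. If $z\notin M$, the restriction to $M$ of the fundamental solution of $1-\frac12\Delta$ with pole $z$ gives an entrance.
\end{proof}

\section{Proofs}\label{sec:proofs}

Replacing $A_0$ by $\varepsilon A_0$, the other $A_i$ by $\sqrt\varepsilon A_i$, and $v,\psi^\varepsilon$ by $v/\varepsilon,\psi^\varepsilon/\varepsilon$ divides the action by $\varepsilon$ and preserves all hypotheses. So from now on $\varepsilon=1$, and we drop it from the notation. In time integrals along a path, fields are evaluated at $(t,X_t)$.

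\subsection{Technical results}

We use the superposition principle in the following form \cite[Theorem 2.5]{Tre16}. Suppose that a weakly continuous curve in $\mathcal P(\R^p)$ solves a Fokker--Planck equation whose Borel coefficients are integrable in space and time with respect to the curve. Then it is the curve of marginals of a solution of the corresponding martingale problem on $C([0,1];\R^p)$.

The first Lemma transfers this result to $\Mh$, where the integrability of the coefficients of $L$ is no longer needed. Abstract statements of the same kind go back to \cite[Section 4.9]{EK86}.

\begin{lemma}\label{lift}
Let $\eta:[0,1]\to\mathcal P(\Mh)$ be weakly continuous, let $\Act(\eta,v)<+\infty$, and assume \eqref{eq:FP}. Then there is $Q\in\mathcal P(\Omega)$ with velocity $v$ such that $Q_t=\eta_t$ for all $t$.
\end{lemma}

\begin{proof}
Take a smooth embedding $\iota:M\to\R^{p-1}$ and a locally finite partition of unity $(\alpha_k)_{k\ge1}\subset C_c^\infty(M)$. Put
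\[
F=\sum_kc_k\,\alpha_k\,(1,\iota):M\to\R^p,\qquad F(\infty)=0,
\]
where $c_k>0$ is so small that each component $\chi$ of the $k$-th term satisfies $\abs\chi+\abs{\nabla\chi}+\abs{L\chi}\le2^{-k}$. Then $F$ is continuous on $\Mh$, and $\abs{\nabla F_j}$ and $LF_j$ are bounded. On $M$ we have $F_1>0$ and $\iota=(F_2,\dots,F_p)/F_1$. Hence $F$ is a homeomorphism of $\Mh$ onto a compact set, and it embeds $M$ as a closed submanifold of $\R^p\setminus\{0\}$. In particular, every $\chi\in C_c^\infty(M)$ equals $\Psi\circ F$ for some $\Psi\in C_c^\infty(\R^p\setminus\{0\})$.

Let $\Psi\in C_c^\infty(\R^p)$. On $M$,
\[
(L+v\cdot\nabla)(\Psi\circ F)=\sum_j(LF_j+v\cdot\nabla F_j)\,\partial_j\Psi(F)+\frac12\sum_{j,l}(\nabla F_j\cdot\nabla F_l)\,\partial_{jl}\Psi(F).
\]
If $F^{(k)}$ are the partial sums of $F$, then $\Psi\circ F^{(k)}-\Psi(0)\in C_c^\infty(M)$. By uniform convergence, \eqref{eq:FP} therefore extends to $\Psi\circ F-\Psi(0)$. So $F_\#\eta_t$ solves a Fokker--Planck equation in $\R^p$ with bounded diffusion matrix and square integrable drift, both taken to be zero outside $F(M)$. The superposition principle gives a law on continuous paths with these marginals. Its paths lie in the compact set $F(\Mh)$ at rational times, hence at all times. Its image under $F^{-1}$ is the required $Q$.
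\end{proof}

The map $F$ also provides stochastic integrals. Let $Q$ have velocity $v$. The same approximation, applied to $F_j$ and $F_jF_l$, shows that
\[
N^j_t=F_j(X_t)-F_j(X_0)-\int_0^t(LF_j+v\cdot\nabla F_j)\de s
\]
are continuous martingales with brackets $\int\nabla F_j\cdot\nabla F_l\de s$. Since $F$ is an immersion, every Borel covector field can be written as $\theta=\sum_j\xi_j\nabla F_j$ with $\xi$ Borel. If $\int_0^1\abs\theta^2\de t<+\infty$ $Q$-a.s., we let $N^Q(\theta)$ be the stochastic integral of $\xi$ against $(N^1,\dots,N^p)$. It is a continuous local martingale, and
\[
\langle N^Q(\theta),N^Q(\theta')\rangle_t=\int_0^t\theta\cdot\theta'\de s .
\]
In particular it does not depend on the choice of $\xi$. By Itô's formula, $N^Q(\nabla\chi)$ is the martingale part of $\chi_t(X_t)$ for $\chi\in C_c^\infty([0,1]\times M)$. Finally, if $P$ has velocity $w$, $Q\ll P$, and $N^P(\theta)$ is defined, then
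\begin{equation}\label{eq:shift}
N^P_t(\theta)=N^Q_t(\theta)+\int_0^t\theta\cdot(v-w)\de s\qquad Q\text{-a.s.}
\end{equation}

The next Lemma bounds the action by the entropy. The argument is the classical one of \cite{DG87,Leo12}, and it needs no uniqueness for the martingale problem.

\begin{lemma}\label{riesz}
Let $P,Q\in\mathcal P(\Omega)$ with $H(Q\mid P)<+\infty$.
\begin{enumerate}[$(a)$]
\item If $P$ is a continuation and $Q$ is honest, there is $v$ such that $((Q_t)_t,v)$ is a Fokker--Planck pair with action at most $H(Q\mid P)$.
\item If $Q$ and $P$ have velocities $v$ and $w$, then $\frac12\E_Q\int_0^1\abs{v-w}^2\de t\le H(Q\mid P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\abs\theta$ be bounded. Then $N_1^P(\theta)$ has all exponential moments under $P$, so it is $Q$-integrable. Moreover $\exp(N_1^P(\theta)-\frac12\int_0^1\abs\theta^2\de t)$ has $P$-mean $1$. The entropy inequality gives
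\begin{equation}\label{eq:DV}
\E_QN^P_1(\theta)-\frac12\|\theta\|^2\le H(Q\mid P),\qquad\text{where }\|\theta\|^2=\int_0^1\!\!\int\abs{\theta_t}^2\de Q_t\de t .
\end{equation}

$(a)$ For $\chi\in C_c^\infty([0,1]\times M)$ let
\[
\Lambda(\chi)=Q_1(\chi_1)-Q_0(\chi_0)-\int_0^1Q_t(\partial_t\chi_t+L\chi_t)\de t=\E_QN_1^P(\nabla\chi).
\]
Applying \eqref{eq:DV} to all multiples of $\nabla\chi$, we get $\abs{\Lambda(\chi)}\le\sqrt{2H(Q\mid P)}\,\|\nabla\chi\|$. Covector fields of finite norm $\|\cdot\|$, modulo those of norm zero, form a Hilbert space. By Riesz's Theorem there is $v$ with $\frac12\|v\|^2\le H(Q\mid P)$ and $\Lambda(\chi)=\int_0^1\int v_t\cdot\nabla\chi_t\de Q_t\de t$ for all $\chi$. This is the Fokker--Planck equation.

$(b)$ Take $\theta=(v-w)\mathbf 1_{\{\abs{v-w}\le k\}}$. By \eqref{eq:shift}, the left-hand side of \eqref{eq:DV} equals $\frac12\|\theta\|^2$. Let $k\to+\infty$.
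\end{proof}

For the converse bound, the reference law has to be built from the competitor.

\begin{lemma}\label{girsanov}
Let $Q$ be an honest law with velocity $v$, and put $\Act=\frac12\E_Q\int_0^1\abs v^2\de t$.
\begin{enumerate}[$(a)$]
\item If $\mathbf R=\mathbf R^{Q_0}$ is the only continuation with initial law $Q_0$, then $Q\ll\mathbf R$ and
\begin{equation}\label{eq:density}
\log\frac{\mathrm dQ}{\mathrm d\mathbf R}=N^Q_1(v)+\frac12\int_0^1\abs v^2\de t\quad Q\text{-a.s.},\qquad H(Q\mid\mathbf R)=\Act .
\end{equation}
\item If there is a Borel family $(P^x)_{x\in M}$ of honest continuations with $P^x_0=\delta_x$, then $\inf_PH(Q\mid P)\le\Act$, where $P$ runs over the honest continuations with $P_0=Q_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case $(a)$ set $P^x=\mathbf R^x$. Define, on all of $\Omega$,
\[
C_t=\int_0^t\abs v^2\de s\in[0,+\infty],\qquad\tau_a=\inf\{t:C_t\ge a\}\wedge1\quad(a>0),
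\]
and let $Z_t=\exp(-N^Q_t(v)-\frac12C_t)$.

\emph{Step 1: for a.e.\ $a$, we have $X_{\tau_a}\in M$ $Q$-a.s.} For $Q$-a.e.\ path, $C$ is finite and continuous and $X_1\in M$. For $a>C_1$ we have $\tau_a=1$. The map $a\mapsto\tau_a$ sends the Lebesgue measure on $\left]0,C_1\right[$ to $\mathrm dC_t$. Since $v$ vanishes at $\infty$,
\[
\mathcal L^1\bigl(\{a<C_1:X_{\tau_a}=\infty\}\bigr)=\int_0^1\mathbf 1_{\{X_t=\infty\}}\abs v^2\de t=0 .
\]
The claim follows from Fubini's Theorem. We call such levels $a$ \emph{good}.

\emph{Step 2: for every good $a$ there is a continuation $P^{(a)}$ with initial law $Q_0$ such that}
\begin{equation}\label{eq:local}
P^{(a)}=Z_1Q\qquad\text{on the set }\{C_1<a\}.
\end{equation}
Write $\tau=\tau_a$. As $C_\tau\le a$ $Q$-a.s., the measure $Z_\tau Q$ is a probability, equivalent to $Q$, with initial law $Q_0$. By Girsanov's Theorem, under this measure $\chi(X_{t\wedge\tau})-\int_0^{t\wedge\tau}L\chi\de s$ is a bounded martingale for every $\chi\in C_c^\infty(M)$. Let $P^{(a)}$ be the continuation obtained by following $Z_\tau Q$ up to time $\tau$ and restarting with $P^{X_\tau}$.

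A path with $C_1<a$ has $\tau=1$ and is left unchanged. A path with $C_1\ge a$ has $C_\tau=a$, so the restarted path also has $C_1\ge a$. This proves \eqref{eq:local}.

In case $(b)$, $P^{(a)}$ is honest. Indeed, fix $t$. The event $\{t\le\tau,\,X_t=\infty\}$ is negligible because $Q$ is honest, and $\{t>\tau,\,X_t=\infty\}$ is negligible because every $P^x$ is.

\emph{Step 3: proof of $(a)$.} Here $P^{(a)}=\mathbf R$ for every good $a$. Hence $\mathbf R=Z_1Q$ on $\{C_1<+\infty\}$, a set of full $Q$-measure on which $Z_1>0$ $Q$-a.s. This gives the density. The value of the entropy follows because $N^Q(v)$ is a square integrable $Q$-martingale.

\emph{Step 4: proof of $(b)$.} Fix $0<\delta<1$. Choose good levels $a_0<a_1<\cdots$ with $\sum_kQ(C_1\ge a_k)\le\delta$. Then $K=\min\{k\ge0:C_1<a_k\}$ satisfies $\E_QK\le\delta$. The mixture $P=\sum_{k\ge0}(1-\delta)\delta^kP^{(a_k)}$ is an honest continuation with initial law $Q_0$. By \eqref{eq:local}, $P\ge(1-\delta)\delta^KZ_1Q$. Therefore
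\[
H(Q\mid P)\le\E_Q\bigl[-\log Z_1-\log(1-\delta)-K\log\delta\bigr]\le\Act-\log(1-\delta)-\delta\log\delta .
\]
It remains to let $\delta\to0$.
\end{proof}

We now determine which of the two situations occurs. A \emph{free solution} is a vaguely continuous curve $(\sigma_t)_{t\ge0}$ of nonnegative measures on $M$, with mass bounded on bounded time intervals, which satisfies \eqref{eq:FP} with $v=0$. For instance, $\h^*_t\sigma_0$ is a free solution for every finite measure $\sigma_0\ge0$.

\begin{lemma}\label{unique}\hfill
\begin{enumerate}[$(a)$]
\item Every free solution satisfies $\sigma_{s+t}\ge\h_t^*\sigma_s$ for all $s,t\ge0$.
\item If $L$ has no exit or has no entrance, then for every $\mu\in\mathcal P(M)$ the only continuation with initial law $\mu$ is $\mathbf R^\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(a)$ By translation and the semigroup property, we may assume $s=0$ and $t\le1$. Multiply $\sigma$ by a constant so that its mass is at most $1$ on $[0,1]$, and put the missing mass at $\infty$. Lemma \ref{lift} gives a continuation $P$ with these marginals. By local uniqueness, $\sigma_t\ge P(X_t\in\cdot\,,\ t<\zeta)=\h_t^*\sigma_0$.

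$(b)$ Let $P$ be a continuation with $P_0=\mu$. If there is no exit, local uniqueness gives $P=\mathbf R^\mu$. Suppose that there is no entrance. For $t\le1$ define measures on $M$ by
\[
\sigma_t=P(X_t\in\cdot\,,\ \zeta\le t)=P_t|_M-\h_t^*\mu,
\]
and set $\sigma_t=\h^*_{t-1}\sigma_1$ for $t>1$. This is a free solution of mass at most $1$, with $\sigma_0=0$. An integration by parts shows that the finite measure $u=\int_0^\infty e^{-t}\sigma_t\de t$ satisfies $u(L\chi)=u(\chi)$. Hence $u=0$, and by continuity $\sigma_t=0$ for all $t$. So, $P$-a.s., $X_t=\infty$ for all rational $t\ge\zeta$, and therefore for all $t\ge\zeta$. By local uniqueness, $P=\mathbf R^\mu$.
\end{proof}

When there is an entrance, the incoming flow can be tuned to replace exactly the mass that is lost. The following construction is an analytic version of the recurrent extensions of Reuter \cite{Reu57} and Itô \cite{Ito72}.

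\begin{proposition}\label{honest}
Let Assumptions \ref{ass} hold and suppose that $L$ has an entrance.
\begin{enumerate}[$(a)$]
\item There is a free solution with $\sigma_0=0$, $\sigma_t(M)\le1$ for all $t$, and $\sigma_t(M)=1$ for a.e.\ $t$.
\item There is a Borel family $(P^x)_{x\in M}$ of honest continuations with $P^x_0=\delta_x$.
\item If $L$ also has an exit, this family satisfies $P^x_1\ge(\rr_1(x,\cdot)+\kappa(x,\cdot))\mm$ for a Borel function $\kappa$ which is strictly positive on $M\times M$.
\end{enumerate}
\end{proposition}

\begin{proof}
$(a)$ Let $u\ge0$ be finite and nonzero, with $L^*u=\lambda u$ and $\lambda>0$. Define
\[
W_t=u-\h_t^*u+\lambda\int_0^t\h_s^*u\de s .
\]
As $e^{\lambda t}u$ is a free solution, Lemma \ref{unique} $(a)$ gives $u\ge e^{-\lambda t}\h_t^*u$. Hence $\h_s^*u\ge e^{-\lambda(t-s)}\h_t^*u$ for $s\le t$, and
\[
W_t\ge\bigl(e^{-\lambda t}-1+(1-e^{-\lambda t})\bigr)\h^*_tu=0 .
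\]
For $\chi\in C_c^\infty(M)$, both $\frac{\mathrm d}{\mathrm dt}W_t(\chi)$ and $W_t(L\chi)$ are equal to $\h_t^*u(\lambda\chi-L\chi)$. Also, by direct computation,
\begin{equation}\label{eq:cocycle}
W_{s+t}=W_s+\h_s^*W_t .
\end{equation}
So $W$ is nondecreasing, and $\nu_t(\chi):=W_t(L\chi)=\frac{\mathrm d}{\mathrm dt}W_t(\chi)$ defines a nonnegative distribution, that is, a Radon measure $\nu_t$. The function $t\mapsto\nu_t(\chi)$ is continuous, $\nu_0=0$, and
\begin{equation}\label{eq:nu}
W_t=\int_0^t\nu_s\de s,\qquad\nu_t(\chi)=\int_0^t\nu_s(L\chi)\de s .
\end{equation}

By \eqref{eq:cocycle}, the increment $W_{s+t}(M)-W_s(M)=\int\h_s1\de W_t$ is nonincreasing in $s$. So the continuous function $t\mapsto W_t(M)$ is concave. It is not zero, since $W_t(M)\ge\lambda\int_0^t\h_s^*u(M)\de s$. Thus $\nu_t(M)$ coincides for a.e.\ $t$ with a nonincreasing, locally integrable function $\ell\ge0$ which is not a.e.\ zero. Then
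\[
\beta(z)=z\int_0^\infty e^{-zt}\ell(t)\de t=\ell(+\infty)+\int_{]0,+\infty[}(1-e^{-zt})\,(-\mathrm d\ell(t))
\]
is a nonzero Bernstein function. Its reciprocal is completely monotone \cite[Chapter 3]{SSV12}, so it is the Laplace transform of a Radon measure $U\ge0$ on $\left[0,+\infty\right[$. Put
\[
\sigma_t=\int_{[0,t]}\nu_{t-s}\de U(s).
\]
Then $\sigma_0=0$. By \eqref{eq:nu} and Fubini's Theorem, $\sigma_t(\chi)=\int_0^t\sigma_s(L\chi)\de s$, so $\sigma$ is vaguely continuous. The Laplace transform of $t\mapsto\sigma_t(M)$ is $\frac{\beta(z)}z\cdot\frac1{\beta(z)}=\frac1z$. Hence $\sigma_t(M)=1$ for a.e.\ $t$, and $\sigma_t(M)\le1$ for all $t$ by lower semicontinuity.

$(b)$ Lemma \ref{lift}, applied to $\sigma_t+(1-\sigma_t(M))\delta_\infty$, gives a continuation $P^\infty$ starting at $\infty$. Let $P^x$ be the continuation obtained by following $\mathbf R^x$ up to time $\zeta$ and restarting with $P^\infty$. It depends measurably on $x$.

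By Remark \ref{reg}, $s\mapsto\h_s1(x)$ is smooth for $s>0$. It is nonincreasing and tends to $1$ as $s\to0$. So the lifetime of the minimal diffusion has the density $e_s(x)=-\partial_s\h_s1(x)$ on $\left]0,+\infty\right[$. For \emph{every} $t\in[0,1]$ we obtain
\[
P^x(X_t=\infty)=\int_0^te_s(x)\bigl(1-\sigma_{t-s}(M)\bigr)\de s=0 .
\]

$(c)$ By construction, $P_1^x=\rr_1(x,\cdot)\mm+\int_0^1e_s(x)\sigma_{1-s}\de s$. For $s\le\frac12$, Lemma \ref{unique} $(a)$ gives $\sigma_{1-s}\ge\h_{1/2}^*\sigma_{1/2-s}$. So the inequality holds with
\[
\kappa(x,y)=\int_0^{1/2}e_s(x)\int\rr_{1/2}(z,y)\de\sigma_{1/2-s}(z)\de s .
\]
The inner integral is positive for a.e.\ $s$. It remains to check that $\int_0^{1/2}e_s(x)\de s=1-\h_{1/2}1(x)$ is positive. If it were zero, then $\h_{1/4}(\h_{1/4}1)(x)=1$. The positivity of the kernel and the continuity of $\h_{1/4}1$ would give $\h_{1/4}1\equiv1$. Then $\h_t1\equiv1$ for all $t$, and there would be no exit.
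\end{proof}

\subsection{Proof of the main Theorem}\label{sec:proofmain}

We first show that the entropic interpolation is always a competitor. Since nothing is known about the growth of $f$ and $g$, we do not integrate by parts. We use instead the sign in Jensen's inequality. From now on $\mathbf R=\mathbf R^{\mu_0}$, $\Sc=\Sc(\mu_0,\mu_1)$ and $\Bc=\Bc(\mu_0,\mu_1)$. The restriction of $\mathbf R_{01}$ to $M\times M$ is $\mathsf R$. When $\Sc<+\infty$ we set
\[
Q^*=f(X_0)\,g(X_1)\,\mathbf R .
\]
Since $g(\infty)=0$, the coupling $Q^*_{01}$ is the optimal one, which we now call $\gamma^*$, and $H(Q^*\mid\mathbf R)=\Sc$.

\begin{proposition}\label{upper}
Let Assumptions \ref{ass} hold and let $\Sc<+\infty$. Then $f_t$ and $g_t$ are smooth and positive on $\left]0,1\right[\times M$, and $(\mu_t,\nabla\psi_t)$ is a Fokker--Planck pair from $\mu_0$ to $\mu_1$ with action at most $\Sc$.
\end{proposition}

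\begin{proof}
By the Markov property, the marginals of $Q^*$ are the measures $\mu_t$ of \eqref{eq:interp}. So they form a weakly continuous curve in $\mathcal P(M)$ from $\mu_0$ to $\mu_1$. On $\left]0,1\right[\times M$, the functions $f_t$ and $g_t$ are positive and lower semicontinuous, hence locally bounded away from $0$. Since $\int f_tg_t\de\mm=1$, both are locally integrable. By Remark \ref{reg} they are smooth, with $\partial_tf_t=L^*f_t$ and $\partial_tg_t=-Lg_t$. Hence, for $\chi\in C_c^\infty(M)$ and $0<t<1$,
\begin{equation}\label{eq:classical}
\frac{\mathrm d}{\mathrm dt}\mu_t(\chi)=\int\bigl(L(\chi g_t)-\chi Lg_t\bigr)f_t\de\mm=\int(L\chi+\nabla\psi_t\cdot\nabla\chi)\de\mu_t .
\end{equation}

To estimate the action, let $\Phi(s)=s\log s$. For $j\ge1$ put $G=g\wedge j$, $G_t=\h_{1-t}G>0$ and
\[
D_t=\h_{1-t}\Phi(G)-\Phi(G_t).
\]
The function $D$ is smooth on $\left[0,1\right[\times M$. It is nonnegative by Jensen's inequality, which applies to sub-probability measures because $\Phi(0)=0$. Moreover $(\partial_t+L)D_t=-\abs{\nabla G_t}^2/(2G_t)$. Apply Itô's formula to $D_t(X_t)$ under $\mathbf R^x$, up to the earlier of a time $T<1$ and the exit time from a relatively compact open set. Drop the nonnegative final term, and then exhaust $\left[0,1\right[\times M$. This yields
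\[
\int_0^1\h_t\Bigl(\frac{\abs{\nabla G_t}^2}{2G_t}\Bigr)(x)\de t\le D_0(x)=\h_1\Phi(G)(x)-\Phi(\h_1G(x)).
\]

Fix $x$ with $f(x)\,\h_1g(x)=1$, and let $j\to+\infty$. On the left we use Remark \ref{reg} and Fatou's Lemma. On the right we use monotone convergence, since $\Phi(g\wedge j)$ is bounded below and nondecreasing in $j\ge1$. After multiplying by $f(x)$, we get
\[
f(x)\int_0^1\h_t\Bigl(g_t\frac{\abs{\nabla\psi_t}^2}2\Bigr)(x)\de t\le\int\Phi\bigl(f(x)g(y)\bigr)\,\rr_1(x,y)\de\mm(y).
\]
Integration with respect to $\mu_0$ gives $\Act(\mu,\nabla\psi)\le H(\gamma^*\mid\mathsf R)=\Sc$. In particular, the right-hand side of \eqref{eq:classical} is integrable on $\left]0,1\right[$, and \eqref{eq:FP} follows by weak continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
$(a)$ By Lemma \ref{unique}, $\mathbf R$ is the only continuation with initial law $\mu_0$.

\emph{The formula.} Let $(\eta,v)$ be a Fokker--Planck pair from $\mu_0$ to $\mu_1$, and let $Q$ be a lift given by Lemma \ref{lift}. Entropy decreases under push-forward, so Lemma \ref{girsanov} $(a)$ gives
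\begin{equation}\label{eq:chain}
\Sc\le H(Q_{01}\mid\mathsf R)\le H(Q\mid\mathbf R)=\Act(\eta,v).
\end{equation}
Thus $\Sc\le\Bc$. With Proposition \ref{upper}, this proves \eqref{eq:BB}, and shows that $(\mu_t,\nabla\psi_t)$ is a minimizer when $\Sc<+\infty$. Assume from now on that $\Sc<+\infty$, and write $w=\nabla\psi$.

\emph{The law $Q^*$ has velocity $w$.} The first two inequalities in \eqref{eq:chain} hold for every $Q$ in the convex set $\mathcal C=\{Q\in\mathcal P(\Omega):Q_0=\mu_0,\ Q_1=\mu_1\}$. So $Q^*$ minimizes $H(\cdot\mid\mathbf R)$ on $\mathcal C$, and it is the only minimizer by strict convexity. A lift of $(\mu_t,w_t)$ belongs to $\mathcal C$ and has entropy $\Act(\mu,w)=\Sc$. It therefore coincides with $Q^*$. By \eqref{eq:density}, we have, $Q^*$-a.s.,
\begin{equation}\label{eq:Y}
Y:=\log f(X_0)+\log g(X_1)=N_1^{Q^*}(w)+\frac12\int_0^1\abs w^2\de t .
\end{equation}

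\emph{The excess action.} Let $(\eta,v)$ and $Q$ be as above. If $Q^*$ minimizes $H(\cdot\mid\mathbf R)$ on a convex set containing $Q$, then $H(Q\mid\mathbf R)\ge H(Q\mid Q^*)+H(Q^*\mid\mathbf R)$ by \cite[Theorem 2.2]{Csi75}. Hence, for every $t$,
\begin{equation}\label{eq:csiszar}
H(\eta_t\mid\mu_t)\le H(Q\mid Q^*)\le\Act(\eta,v)-\Sc<+\infty .
\end{equation}
In particular $Q\ll Q^*$, and $Y=\log\frac{\mathrm dQ}{\mathrm d\mathbf R}-\log\frac{\mathrm dQ}{\mathrm dQ^*}$ is $Q$-integrable.

We claim that $\E_QY=\Sc$. The two terms of $Y$ need not be integrable separately, so we truncate them as in \cite{BS11}. Let $T_k$ be the projection of $\R$ onto $[-k,k]$, and let
\[
Y_k=T_k(\log f(X_0))+T_k(\log g(X_1)).
\]
Then $\E_QY_k=\E_{Q^*}Y_k$, because both laws belong to $\mathcal C$. Since $T_k$ is odd and $1$-Lipschitz, $\abs{Y_k}\le\abs Y$. Dominated convergence gives $\E_QY=\E_{Q^*}Y=\Sc$.

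By Lemma \ref{riesz} $(b)$ and \eqref{eq:csiszar}, $\E_Q\int_0^1\abs{v-w}^2\de t$ is finite, and hence so is $\E_Q\int_0^1\abs w^2\de t$. Thus $\E_QN^Q_1(w)=0$. Taking the $Q$-expectation of \eqref{eq:Y} and using \eqref{eq:shift}, we find
\[
\Sc=\E_Q\int_0^1\Bigl(w\cdot(v-w)+\frac{\abs w^2}2\Bigr)\de t=\Act(\eta,v)-\int_0^1\!\!\int\frac{\abs{v_t-w_t}^2}2\de\eta_t\de t .
\]
Together with \eqref{eq:csiszar}, this is \eqref{eq:deficit}. If $(\eta,v)$ is a minimizer, it follows that $\eta_t=\mu_t$ for all $t$ and that $v=\nabla\psi$ a.e.

\medskip\noindent
$(b)$ Let $P$ be an honest continuation with $P_0=\mu_0$, and let $\gamma\in\Gamma(\mu_0,\mu_1)$ satisfy $H(\gamma\mid P_{01})<+\infty$. The law $Q=\frac{\mathrm d\gamma}{\mathrm dP_{01}}(X_0,X_1)\,P$ is honest, $Q_{01}=\gamma$, and $H(Q\mid P)=H(\gamma\mid P_{01})$. By Lemma \ref{riesz} $(a)$,
\begin{equation}\label{eq:upperb}
\Bc\le H(\gamma\mid P_{01}).
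\end{equation}
Conversely, let $(\eta,v)$ be a Fokker--Planck pair from $\mu_0$ to $\mu_1$, with lift $Q$, and let $\delta>0$. By Proposition \ref{honest} $(b)$ and Lemma \ref{girsanov} $(b)$, there is an honest continuation $P$ with $P_0=\mu_0$ and
\[
H(Q_{01}\mid P_{01})\le H(Q\mid P)\le\Act(\eta,v)+\delta .
\]
Since $Q_{01}\in\Gamma(\mu_0,\mu_1)$, this proves \eqref{eq:envelope}.

Finally, suppose that $\Sc<+\infty$. Take $P=\int P^x\de\mu_0(x)$, with the family of Proposition \ref{honest}. It is an honest continuation, and $P_{01}\ge(1+\kappa/\rr_1)\,\mathsf R$ with $\kappa>0$ everywhere. Applying \eqref{eq:upperb} to the optimal coupling $\gamma^*$, we conclude that
\[
\Bc\le H(\gamma^*\mid P_{01})\le\Sc-\int\log\Bigl(1+\frac\kappa{\rr_1}\Bigr)\de\gamma^*<\Sc .\qedhere
\]
\end{proof}

\begin{thebibliography}{GNRT26}\small

\bibitem[BB00]{BB00} J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem. \emph{Numer. Math.} 84 (2000), 375--393.

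\bibitem[BKS21]{BKS21} V. I. Bogachev, T. I. Krasovitskii and S. V. Shaposhnikov. On uniqueness of probability solutions of the Fokker--Planck--Kolmogorov equation. \emph{Sb. Math.} 212 (2021), 745--781.

\bibitem[Bon69]{Bon69} J.-M. Bony. Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. \emph{Ann. Inst. Fourier} 19 (1969), 277--304.

\bibitem[BRS21]{BRS21} V. I. Bogachev, M. Röckner and S. V. Shaposhnikov. On the Ambrosio--Figalli--Trevisan superposition principle for probability solutions to Fokker--Planck--Kolmogorov equations. \emph{J. Dynam. Differential Equations} 33 (2021), 715--739.

\bibitem[BS11]{BS11} M. Beiglböck and W. Schachermayer. Duality for Borel measurable cost functions. \emph{Trans. Amer. Math. Soc.} 363 (2011), 4203--4224.

\bibitem[Car84]{Car84} E. A. Carlen. Conservative diffusions. \emph{Comm. Math. Phys.} 94 (1984), 293--315.

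\bibitem[CGP16]{CGP16} Y. Chen, T. T. Georgiou and M. Pavon. On the relation between optimal transport and Schrödinger bridges: a stochastic control viewpoint. \emph{J. Optim. Theory Appl.} 169 (2016), 671--691.

\bibitem[CGP22]{CGP22} Y. Chen, T. T. Georgiou and M. Pavon. The most likely evolution of diffusing and vanishing particles: Schrödinger bridges with unbalanced marginals. \emph{SIAM J. Control Optim.} 60 (2022). arXiv:2108.02879.

\bibitem[CL94]{CL94} P. Cattiaux and C. Léonard. Minimization of the Kullback information of diffusion processes. \emph{Ann. Inst. H. Poincaré Probab. Statist.} 30 (1994), 83--132.

\bibitem[CL95]{CL95} P. Cattiaux and C. Léonard. Large deviations and Nelson processes. \emph{Forum Math.} 7 (1995), 95--115.

\bibitem[Csi75]{Csi75} I. Csiszár. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3 (1975), 146--158.

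\bibitem[DG87]{DG87} D. A. Dawson and J. Gärtner. Large deviations from the McKean--Vlasov limit for weakly interacting diffusions. \emph{Stochastics} 20 (1987), 247--308.

\bibitem[EK86]{EK86} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem[Fel52]{Fel52} W. Feller. The parabolic differential equations and the associated semi-groups of transformations. \emph{Ann. of Math.} 55 (1952), 468--519.

\bibitem[Föl88]{Fol88} H. Föllmer. Random fields and diffusion processes. In \emph{École d'Été de Probabilités de Saint-Flour XV--XVII}, Lecture Notes in Math. 1362. Springer, 1988.

\bibitem[GLR17]{GLR17} I. Gentil, C. Léonard and L. Ripani. About the analogy between optimal transport and minimal entropy. \emph{Ann. Fac. Sci. Toulouse Math.} 26 (2017), 569--600.

\bibitem[GNRT26]{GNRT26} M. Garatti, L. Nenna, S. Rota Nodari and L. Tamanini. A PDE approach to Benamou--Brenier formula for the Schrödinger problem. arXiv:2604.26023, 2026.

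\bibitem[GT20]{GT20} N. Gigli and L. Tamanini. Benamou--Brenier and duality formulas for the entropic cost on $\mathrm{RCD}^*(K,N)$ spaces. \emph{Probab. Theory Related Fields} 176 (2020), 1--34.

\bibitem[Hör67]{Hor67} L. Hörmander. Hypoelliptic second order differential equations. \emph{Acta Math.} 119 (1967), 147--171.

\bibitem[Hsu02]{Hsu02} E. P. Hsu. \emph{Stochastic Analysis on Manifolds}. American Mathematical Society, 2002.

\bibitem[IK74]{IK74} K. Ichihara and H. Kunita. A classification of the second order degenerate elliptic operators and its probabilistic characterization. \emph{Z. Wahrsch. Verw. Gebiete} 30 (1974), 235--254.

\bibitem[Itô72]{Ito72} K. Itô. Poisson point processes attached to Markov processes. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol. III (1972), 225--239.

\bibitem[KP26]{KP26} J. Krautz and J.-F. Pietschmann. The Schrödinger problem on metric graphs. arXiv:2607.00655, 2026.

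\bibitem[KS91]{KS91} I. Karatzas and S. E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. 2nd ed., Springer, 1991.

\bibitem[Léo12]{Leo12} C. Léonard. Girsanov theory under a finite entropy condition. In \emph{Séminaire de Probabilités XLIV}, Lecture Notes in Math. 2046. Springer, 2012.

\bibitem[Léo14]{Leo14} C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. \emph{Discrete Contin. Dyn. Syst.} 34 (2014), 1533--1574.

\bibitem[Mik04]{Mik04} T. Mikami. Monge's problem with a quadratic cost by the zero-noise limit of $h$-path processes. \emph{Probab. Theory Related Fields} 129 (2004), 245--260.

\bibitem[Mik21]{Mik21} T. Mikami. Stochastic optimal transport revisited. \emph{SN Partial Differ. Equ. Appl.} 2 (2021). arXiv:2003.11811.

\bibitem[Nut22]{Nut22} M. Nutz. \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University, 2022.

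\bibitem[QW13]{QW13} B. Qian and L. Wu. $L^1$-uniqueness of the Fokker--Planck equation on a Riemannian manifold. arXiv:1307.7473, 2013.

\bibitem[Reu57]{Reu57} G. E. H. Reuter. Denumerable Markov processes and the associated contraction semigroups on $l$. \emph{Acta Math.} 97 (1957), 1--46.

\bibitem[RT93]{RT93} L. Rüschendorf and W. Thomsen. Note on the Schrödinger equation and $I$-projections. \emph{Statist. Probab. Lett.} 17 (1993), 369--375.

\bibitem[Sch32]{Sch32} E. Schrödinger. Sur la théorie relativiste de l'électron et l'interprétation de la mécanique quantique. \emph{Ann. Inst. H. Poincaré} 2 (1932), 269--310.

\bibitem[SSV12]{SSV12} R. L. Schilling, R. Song and Z. Vondra\v{c}ek. \emph{Bernstein Functions}. 2nd ed., De Gruyter, 2012.

\bibitem[SV79]{SV79} D. W. Stroock and S. R. S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.

\bibitem[Tre16]{Tre16} D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. \emph{Electron. J. Probab.} 21 (2016), no. 22.

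\bibitem[WZ06]{WZ06} L. Wu and Y. Zhang. A new topological approach to the $L^\infty$-uniqueness of operators and the $L^1$-uniqueness of Fokker--Planck equations. \emph{J. Funct. Anal.} 241 (2006), 557--610.

\end{thebibliography}
\end{document}
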